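# Sharp Lower Bounds for Bootstrapped Group Lasso Screening in High Dimensional Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty quantification for sparse additive models often starts from a list of candidate models. Gao, Lai, Lee and Li build this list from the group Lasso paths of bootstrap samples, and their consistency theorem needs it to contain the true model. This paper determines how many bootstrap samples that takes in two random designs. There are $n$ observations, $p$ covariates and $m=p^{\alpha+o(1)}$ nonzero components, with $0<\alpha<1$. The components are exact splines, the basis is orthonormal and the errors are Gaussian.

For independent covariates, a fixed number of knots and component norms bounded below, there are three sharp thresholds. Above $n=4m\log p$, one bootstrap sample suffices. Between $4m\log(p/m)$ and $4m\log p$, the number needed is $\exp\{p^{1-n/(4m\log p)+o(1)}\}$. Between $2m\log(p/m)$ and $4m\log(p/m)$ it is exponential in $n$, and below this range no bootstrap sample works.

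The second design is an equicorrelated example with $n=m^{\gamma+o(1)}$, $1<\gamma<\min(2,1/\alpha)$, which meets the remaining conditions of the consistency theorem. There the number needed is $\binom pm^{2+o(1)}$, the square of the cost of guessing the model at random.

## 1 Introduction

Sparse additive models allow for nonlinear effects when there are more covariates than observations. For independent and identically distributed observations, the model is
$$
Y_i=\sum_{j=1}^p f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where only the $m$ functions indexed by an unknown set $M_0$ are nonzero.

Gao, Lai, Lee and Li (2017), henceforth GLLL, assign a generalized fiducial probability to each model. Their Theorem 1 states that, under conditions (A1)–(A7), the probability of $M_0$ tends to one when $hm\log p=o(n)$. Here $h$ is the number of spline basis functions per covariate. There are too many models to enumerate, so the probabilities are computed over a list $\mathcal M^*$. It consists of the models on the group Lasso paths of the data and of several bootstrap samples, ten in their simulations.

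Condition (A7) requires $P(M_0\in\mathcal M^*)\to1$. GLLL justify it by the selection consistency of the group Lasso (Nardi and Rinaldo, 2008), and they use the bootstrap to recover models that a single path misses. A model outside the list receives probability zero. This step therefore limits every guarantee for the procedure as implemented.

A single path is well understood. Exact selection requires an irrepresentable condition (Zhao and Yu, 2006). For independent Gaussian covariates, Wainwright (2009) finds the sharp threshold $n=2m\log(p-m)$ for the Lasso, and Obozinski et al. (2011) treat a multivariate group Lasso. Su et al. (2017) and Su (2018) show that false variables enter the path early when $m$ is large. Donoho and Tanner (2009) find the smaller threshold $2m\log(p/n)$ for noiseless $\ell_1$ recovery. Sepehri and Harris (2015) study models that the Lasso cannot select for any response.

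Less is known about lists made by resampling. Bach (2008, 2009) and Meinshausen and Bühlmann (2010) combine supports by intersection or voting, so no single resample has to be correct. Obuchi and Kabashima (2019) approximate resampling averages by the replica method. The closest work is Lewis and Battey (2023, Section 9.1), who argue from the single-path results that a set of bootstrapped Lasso models can have coverage near zero. That argument does not say how many resamples would overcome the failure, or whether any number would. The answer depends on rare resamples, conditionally on the data.

The goal of this paper is to give that answer, with matching lower and upper bounds. Theorem 1 treats independent covariates and fixed $h$. It shows how far the condition $hm\log p=o(n)$ can be relaxed in the screening step for a given number of resamples. Theorem 2 shows that, with correlated covariates, bootstrapping can be worse than random guessing even when this condition holds. I am not aware of earlier bounds of this kind, even for the ordinary Lasso.

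Section 2 describes the spline model and Section 3 the screening procedure. Section 4 states the results and Section 5 concludes. All proofs are in the appendix.

## 2 Spline Modeling of the Components

Let the covariates be marginally uniform on $[0,1]$. Consider the splines of a fixed positive degree, with equally spaced knots and integral zero. Let $\phi=(\phi_1,\dots,\phi_h)^\top$ be an orthonormal basis of this space in $L_2[0,1]$. The group Lasso is invariant under rotations within a group, so we may take $\phi_1(x)=\sqrt{12}\,(x-1/2)$. Equivalence of norms for polynomials on each knot interval gives $\|\phi(x)\|^2\le Ch$.

Let $Z_j$ be the $n\times h$ matrix with rows $z_{ij}=\phi(X_{ij})$, and let $Z_M$ collect the blocks $Z_j$, $j\in M$. As in the theory of GLLL, the intercept is zero and the spline representation is exact. Then (1) becomes
$$
Y=\sum_{j\in M_0}Z_j\beta_j+\varepsilon,\qquad \|\beta_j\|=\|f_j\|_{L_2}. \tag{2}
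$$

## 3 The Screening Procedure

### 3.1 Generating Candidate Models

A bootstrap sample draws $n$ observations with replacement. Let $w_i$ be the number of times observation $i$ is drawn, and put $W=\operatorname{diag}(w_1,\dots,w_n)$. The group Lasso (Yuan and Lin, 2006) for this sample minimizes
$$
\frac1{2n}\Big\|W^{1/2}\Big(Y-\sum_{j=1}^pZ_jb_j\Big)\Big\|^2+\lambda\sum_{j=1}^p\|b_j\|. \tag{3}
$$
The original data correspond to $W=I$. A model $M$ is *on the path* if $M=\{j:b_j\ne0\}$ for some $\lambda>0$ and some minimizer. Define
$$
\pi=P(M_0\text{ is on the path of a bootstrap sample}\mid\text{data}).
$$
Given the data, $B$ bootstrap samples find $M_0$ with probability $1-(1-\pi)^B$. They fail if $B\pi\to0$ and succeed if $B\pi\to\infty$, so $1/\pi$ is the number of samples needed.

More generally, let $\pi_k$ be the conditional probability that the path contains some $M$ with $|M\triangle M_0|\le k$.

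### 3.2 When a Model Is on the Path

Let $\hat b$ minimize (3) with the blocks outside $M$ set to zero, and define
$$
v_M(\lambda)=\frac{W(Y-Z_M\hat b)}{n\lambda}. \tag{4}
$$
This vector does not depend on the choice of minimizer. If $M$ is selected at $\lambda$, the optimality conditions give
$$
\|Z_j^\top v_M(\lambda)\|=1\quad(j\in M),\qquad \|Z_j^\top v_M(\lambda)\|\le1\quad(j\notin M). \tag{5}
$$
Conversely, $M$ is selected if every block of $\hat b$ is nonzero and the inequalities in (5) hold. This is the primal–dual witness of Wainwright (2009).

Whenever we use the converse, the inequalities are strict and $Z_M^\top WZ_M$ is invertible, so the minimizer of (3) is unique. The results therefore do not depend on how ties are broken.

## 4 Theoretical Properties

All limits are taken as $p\to\infty$. The following conditions are used.

**(B1)** Model (2) holds with standard normal errors independent of the covariates, and $m=p^{\alpha+o(1)}$ for a fixed $0<\alpha<1$.

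**(B2)** The dimension $h$ is fixed. The $z_{ij}$ are independent copies of a fixed sub-Gaussian vector with mean zero and covariance $I_h$, whose norm is not almost surely constant. Moreover, $n/(m\log p)\to\theta\in(0,\infty)$.

**(B3)** $\min_{j\in M_0}\|\beta_j\|\ge c_0$ for a constant $c_0>0$.

Condition (B2) covers the splines of Section 2 with independent covariates, because a sum of squares of polynomials is constant only if each polynomial is constant. It also covers the ordinary Lasso with a standard Gaussian design.

**Theorem 1.** *Assume (B1)–(B3). The following hold with probability tending to one.*

1. *If $\theta>4$, then $\pi=1-o(1)$.*
2. *If $4(1-\alpha)\le\theta<4$, then $\log(1/\pi)=p^{1-\theta/4+o(1)}$.*
3. *If $2(1-\alpha)<\theta<4(1-\alpha)$, then $cn\le\log(1/\pi)\le n$ for a constant $c>0$.*
4. *If $\theta<2(1-\alpha)$, then $\pi=0$.*
5. *The path of the original data contains $M_0$ if $\theta>2$, and does not if $\theta<2$.*

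*The negative statements do not need (B3). They also extend to near misses. Let $0<\eta<1-\theta/4$ be fixed, $\Lambda=\min(p^{1-\theta/4-\eta},n)$ and $k=o(\Lambda/\log p)$. Then for some $c>0$, with probability tending to one,*
$$
\pi_k\le e^{-c\Lambda}. \tag{6}
$$

The main content is in parts 1–3 and (6). For the Gaussian Lasso, the threshold in part 5 is that of Wainwright (2009), and the threshold in part 4 is that of Donoho and Tanner (2009).

Adding polynomially many bootstrap paths to the original path thus leaves its threshold unchanged. For $2<\theta<4$, the original path contains $M_0$ while all of these bootstrap paths miss it. With exponentially many resamples the threshold does improve, from $2m\log p$ to exactly $2m\log(p/m)$. Informally, the constant 4 arises because $Ew_i^2\approx2$, so a typical resample doubles the squared length of the vector (4).

The second result concerns much larger sample sizes and allows the number of knots to grow.

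**(B4)** Fix $0<\rho\le1/2$. Let $U_1,\dots,U_n$ be independent, unobserved, uniform random signs. Given these, the $X_{ij}$ are independent, with density $1+\rho U_i\phi_1(x)$ on $[0,1]$. The basis is that of Section 2, and $f_j=\phi_1$ for $j\in M_0$. Moreover, $n=m^{\gamma+o(1)}$ for a fixed $1<\gamma<\min(2,1/\alpha)$.

Under (B4), each covariate is uniform and any two have correlation $\rho^2$, which may be an arbitrarily small constant.

**Theorem 2.** *Assume (B1) and (B4). There is $\nu_0>0$, depending only on $\gamma$, such that for $h\le n^{\nu_0}$,*
$$
\frac{\log(1/\pi)}{\log\binom pm}\xrightarrow{P}2. \tag{7}
$$
*With probability tending to one, the path of the original data does not contain $M_0$.*

With about $n^\nu$ knots, $0<\nu<\nu_0$, this example satisfies (A1)–(A6) of GLLL and $hm\log p=o(n)$. This is checked at the end of the appendix. Yet for any fixed $\eta>0$ and $B\le\binom pm^{2-\eta}$, the list misses $M_0$ with probability tending to one. Drawing sets of size $m$ uniformly at random would find $M_0$ after about $\binom pm$ draws.

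We add two remarks on scope. First, (3) uses a basis that is centered and orthonormal under the population law. GLLL implement their method with B-splines and empirical centering, and that variant is not analyzed here.

Second, the lower bounds concern lists of supports that occur on the paths. They do not apply to lists enlarged by intersecting supports or by thresholding fitted coefficients, as in Bach (2009) or Lounici et al. (2011).

## 5 Conclusion

This paper has determined the cost of finding the true model on bootstrapped group Lasso paths in two designs. For independent covariates and fixed $h$, lowering the single-path threshold by a constant factor takes superpolynomially many resamples. In the equicorrelated example, the cost is the square of that of random guessing. A screening condition such as (A7) therefore needs its own design assumptions, or a richer list.

The constant in part 3 of Theorem 1 is not identified. The critical values $\theta=4$ and $\theta=2(1-\alpha)$, and independent designs with growing $h$, are also left open.

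## Appendix A Technical Details

Write $S=M_0$, and let $\beta$ collect the blocks $\beta_j$, $j\in S$. For a set $T$ of rows, $v_T$ is $v$ with the other coordinates set to zero, and $A_{[T]}$ is the corresponding submatrix of $A$. Matrix norms are spectral norms, and "whp" means with probability tending to one. Constants $c,C$ may depend on the fixed parameters. A vector is $K$-sub-Gaussian if its inner product with every unit vector has $\psi_2$ norm at most $K$. Under (B4) we count $U$ as part of the data, which does not change $\pi$.

Two proof devices have close precedents. Reserving a block of variables to correct violated constraints, as in Lemma 5, follows the idea of Kim and Roche (1998) for the binary perceptron. Separating the largest coordinates of a vector, as in Lemma 6, follows Montgomery-Smith (1990) and Litvak et al. (2005).

### A.1 Lemmas

The first lemma collects standard facts.

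**Lemma 1.** *(a) Let $b_i\in\mathbb R^D$ be independent and $K$-sub-Gaussian, and let $c=(c_i)$ be fixed. With probability at least $1-2e^{-t}$,*
$$
\Big\|\sum_ic_i(b_ib_i^\top-Eb_ib_i^\top)\Big\|\le CK^2\big\{\|c\|\sqrt{D+t}+\|c\|_\infty(D+t)\big\}.
$$

*(b) Let $\zeta_i$ be independent, centered, $K$-sub-Gaussian variables of variance one, with $K$ fixed. If $\|c\|\le1$, $x\to\infty$ and $x\|c\|_\infty\to0$, then*
$$
P\Big(\sum_ic_i\zeta_i>x\Big)\le\exp\{-(1+o(1))x^2/2\},
$$
*with equality when $\|c\|=1$.*

*(c) If $E\zeta=0$, $E\zeta^2\ge c_1>0$ and $E\zeta^4\le c_2$, then $P(\zeta\ge b)\ge b$ for some $b=b(c_1,c_2)>0$.*

*Proof.* For (a), apply Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) on a $1/4$-net of the sphere with at most $9^D$ points.

For (b), $\log Ee^{t\zeta_i}=t^2/2+O(|t|^3)$ uniformly for $|t|\le1$. Hence $x^{-2}\log E\exp(tx\sum c_i\zeta_i)=t^2\|c\|^2/2+o(1)$ for each fixed $t$. Chernoff's bound gives the inequality, and the Gärtner–Ellis theorem gives the equality.

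For (c), Hölder's inequality bounds $E\zeta_+=E|\zeta|/2$ from below. Apply the Paley–Zygmund inequality to $\zeta_+$. ∎

Let $\mathcal E_0$ be the event that $\max_j\|Z_j\|\le n$ and that every $v$ with $\max_j\|Z_j^\top v\|\le1$ satisfies $\|v\|\le2$. It holds whp in both designs. The first requirement follows from the tail bounds on the $z_{ij}$.

For the second, let $D_j$ be the difference of the first columns of $Z_{2j}$ and $Z_{2j-1}$. Conditionally on $U$, if present, these vectors have independent centered sub-Gaussian entries of variance at least $3/2$. Since $n=o(p)$, Lemma 1(a) gives $\sum_{j\le p/2}(D_j^\top v)^2\ge\lfloor p/2\rfloor\|v\|^2$ for all $v$, whp. Each summand is at most 4 when $\max_j\|Z_j^\top v\|\le1$.

The next lemma shows that considering the whole path costs only a polynomial factor. Call $\lambda$ *admissible* for $M$ if the equalities in (5) hold.

**Lemma 2.** *Suppose that $w,Y,Z_M$ are measurable with respect to a $\sigma$-field $\mathcal F$, and that at least $p/2$ other blocks $Z_j$ are i.i.d. given $\mathcal F$. For such a block put*
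$$
q(v)=P(\|Z_j^\top v\|>1+1/n\mid\mathcal F).
$$
*On the event that $q(v_M(\lambda))\ge q_0$ for all admissible $\lambda$,*
$$
P(M\text{ is on the path},\ \mathcal E_0\mid\mathcal F)\le5n^5e^{-pq_0/2}.
$$

*Proof.* Put $y=W^{1/2}Y/n$ and $x_\lambda=W^{1/2}(Y-Z_M\hat b)/(n\lambda)$. By the optimality conditions, $x_\lambda$ is the projection of $y/\lambda$ on the convex set $\{x:\|Z_j^\top W^{1/2}x\|\le1,\ j\in M\}$. For $\lambda'<\lambda$, the projection inequality and the monotonicity of projections give
$$
\langle x_\lambda,x_{\lambda'}-x_\lambda\rangle\ge\lambda^{-1}\langle y,x_{\lambda'}-x_\lambda\rangle\ge0.
$$
Therefore $\|x_{\lambda'}-x_\lambda\|^2\le\|x_{\lambda'}\|^2-\|x_\lambda\|^2$.

Now $v_M(\lambda)=W^{1/2}x_\lambda$, and the nonzero weights lie in $[1,n]$. Consider the admissible $\lambda$ with $\|v_M(\lambda)\|\le2$. For these, $\|x_\lambda\|^2\in[0,4]$. Divide $[0,4]$ into intervals of length $n^{-5}$, and choose one such $\lambda$ for each interval that is reached. This gives an $n^{-2}$-net of the vectors $v_M(\lambda)$ with at most $5n^5$ points.

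If $M$ is on the path and $\mathcal E_0$ holds, some net point $v$ has $\|Z_j^\top v\|\le1+1/n$ for all $j$. For each point this has conditional probability at most $(1-q_0)^{p/2}$. ∎

Let $\Sigma$ be the covariance matrix of a row of $Z_S$, and let $u$ have blocks $\beta_j/\|\beta_j\|$. In both designs $\Sigma u=\mu u$, and the eigenvalues on the orthogonal complement of $u$ lie in $[3/4,1]$. Here $\mu=1$ under (B2), and $\mu=1+(m-1)\rho^2$ under (B4). Put
$$
\tilde Z=Z_S\Sigma^{-1/2},\qquad r=\tilde Zu/\sqrt m.
$$
The entries of $r$ are i.i.d. and $C$-sub-Gaussian, with variance one.

**Lemma 3.** *Let $\lambda'=\lambda$ if $\lambda<\mu\min_j\|\beta_j\|$. Under (B4), also allow $\lambda\ge\mu$, with $\lambda'=\mu$. Let $\hat b$ minimize (3) restricted to $S$, and put*
$$
L=\lambda'\sqrt{m/\mu},\qquad b^*=\beta-\lambda'u/\mu,\qquad g=\Sigma^{1/2}(b^*-\hat b).
$$
*Then*
$$
n\lambda\,v_S(\lambda)=W(Lr+\varepsilon+\tilde Zg), \tag{8}
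$$
$$
\|W^{1/2}\tilde Zg\|^2\le\big\langle nLu/\sqrt m-\tilde Z^\top W(Lr+\varepsilon),\,g\big\rangle. \tag{9}
$$

*Proof.* Identity (8) follows from $Y-Z_Sb^*=Lr+\varepsilon$. The vectors $\lambda'u$ and $\lambda Z_S^\top v_S(\lambda)$ are subgradients of the penalty at $b^*$ and $\hat b$, respectively. Thus $\langle\lambda'u-\lambda Z_S^\top v_S(\lambda),b^*-\hat b\rangle\ge0$. Substituting (8) gives (9). ∎

When $\lambda'=\lambda$, we write (8) as
$$
v_S(\lambda)=\frac{\sqrt{m/\mu}}{n}(Wr+d),\qquad d=W(\varepsilon+\tilde Zg)/L. \tag{10}
$$

Lower bounds on $\pi$ will come from a change of measure. Fix $0<\delta<1/2$. Split the rows into blocks $R_1,R_2$ of sizes $n_1$ and $n_2=\lfloor\delta n\rfloor$. Let $\mathbb P_2$ be the joint law of the data and weights when $n_k$ rows are drawn uniformly from $R_k$, $k=1,2$. Define $\mathbb P_1$ in the same way, except that all weights on $R_1$ equal one.

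A *tilt* $\mathbb Q$ of $\mathbb P_s$ draws row $i\in R_k$ with probability $(1+\tau_i)/n_k$ instead. The vector $\tau$ sums to zero on each block, and $\|\tau\|_\infty$ is bounded by a deterministic sequence tending to zero. The part $\tau_{R_1}$ may depend on the data, and $\tau_{R_2}$ may also depend on $w_{R_1}$. When $s=1$, we set $\tau_{R_1}=0$ and keep the unit weights on $R_1$.

**Lemma 4.** *(a) Under $\mathbb Q$, $\|w\|_\infty=o_p(\log p)$ and $E(w_i^2\mid\text{data})\le C$. For any vectors $c_i$ determined by the data,*
$$
\Big\|\sum_i(w_i-1-\tau_i)c_i\Big\|^2=O_p\Big(\sum_i\|c_i\|^2\Big).
$$
*The same holds, with $\tau=0$, for the ordinary bootstrap and for $W=I$.*

*(b) Suppose that $\Lambda\to\infty$ and $\|\tau\|^2\le(2-c)\Lambda$ whp, for some $c>0$. Then $\mathbb Q(F)\le e^\Lambda\mathbb P_s(F)+o(1)$ for every event $F$. If $S$ is on the path whp under $\mathbb Q$, then whp*
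$$
\log(1/\pi)\le\Lambda+\log(2n+2)+n_1\mathbf 1\{s=1\}.
$$

*Proof.* Within a sampled block, the draws are conditionally independent and each $w_i$ is binomial with mean at most 2. In particular, $P(w_i\ge k)\le2^k/k!$. A union bound and a variance calculation in each block give (a).

The log likelihood ratio of $\mathbb Q$ to $\mathbb P_s$ is $\sum_iw_i\log(1+\tau_i)$. The same variance calculation shows that under $\mathbb Q$ it equals
$$
\sum_i(1+\tau_i)\log(1+\tau_i)+O_p(\|\tau\|)=\{1/2+o(1)\}\|\tau\|^2+O_p(\|\tau\|).
$$
This is at most $\Lambda$ whp, which proves the first claim in (b). Applying the bound conditionally on the data gives $\mathbb P_s(S\text{ is on the path}\mid\text{data})\ge e^{-\Lambda}/2$ whp.

Finally, $\mathbb P_2$ is the bootstrap law conditioned on exactly $n_2$ draws falling in $R_2$. This value is the mode of the binomial count, so it has probability at least $1/(n+1)$. Conditioning further on unit weights in $R_1$ costs a factor $n_1!/n_1^{n_1}\ge e^{-n_1}$. ∎

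Under (B2), put $\xi_{ij}=z_{ij}$. Under (B4), put
$$
\varsigma=\sqrt{1-\rho^2},\qquad \xi_{ij}=\{\phi_1(X_{ij})-\rho U_i\}/\varsigma.
$$
Let $\Xi_j$ have rows $\xi_{ij}$. In both cases, given $U$ if present, the $\xi_{ij}$ are independent, centered, isotropic and $C$-sub-Gaussian, and their dimension is fixed.

The next lemma shows that $p^\kappa$ violated constraints can be repaired by a tilt of squared norm $p^{\kappa+o(1)}$.

**Lemma 5.** *Suppose that $w_{R_1}$ is generated without using the covariates outside $S$, and that*
$$
\|(Wr)_{R_1}\|^2\le\{s+o_p(1)\}n. \tag{11}
$$
*Let $\mathcal F$ be generated by $Z_S,\varepsilon,w_{R_1}$ and $U$, if present. Fix $0<\kappa<\alpha$ and $x>\sqrt{2s(1-\kappa)}$, and put $\vartheta=(p^\kappa/n)^{1/2}\log^3p$. There is a tilt on $R_2$ with $\|\tau_{R_2}\|_\infty\le\vartheta$ such that the following hold under $\mathbb Q$.*

*(a) Whp, $\max_{j\notin S}\|\Xi_j^\top Wr\|\le(x+C_1\sqrt\delta)\sqrt{n\log p}$, where $C_1$ does not depend on $\delta,\kappa,x$.*

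*(b) For $j\notin S$, let $F_j$ be an event determined by $\mathcal F$, $w_{R_2}$ and the $j$th covariate. Suppose that, for each fixed value of $w_{R_2}$, its probability given $\mathcal F$ is at most $p^{-\omega}$, where $\omega\to\infty$ is deterministic. Then whp none of the $F_j$ occurs.*

*(c) If $d$ is determined by $\mathcal F$ and $w$, and $\|d\|=o_p(\sqrt n)$, then $\max_{j\notin S}\|\Xi_j^\top d\|=o_p(\sqrt{n\log p})$.*

*Proof.* Condition on $\mathcal F$. We may assume (11), that $\|r\|_\infty$ and $\|w_{R_1}\|_\infty$ are at most $\log p$, and that $\|r_{R_2}\|^2=(1+o(1))\delta n$.

*Construction.* For $j\notin S$ put
$$
G_j=\Xi_j^\top(Wr)_{R_1},\qquad G_j^*=G_j\mathbf 1\{\|G_j\|>x\sqrt{n\log p}\}.
$$
Lemma 1(b), applied on a fine net of the sphere, gives $P(G_j^*\ne0)\le p^{-x^2/(2s)+o(1)}$. Hence whp at most $p^\kappa$ of the $G_j^*$ are nonzero. Also $\max_j\|G_j\|\le C\sqrt{n\log p}$ whp.

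Let $\tau^j$ be the vector with entries
$$
-r_i\langle\xi_{ij},G_j^*\rangle/\|r_{R_2}\|^2,\qquad i\in R_2,
$$
minus their average. Write $[y]=y$ if $\|y\|_\infty\le\vartheta$, and $[y]=0$ otherwise. Define
$$
\tau_{R_2}=\Big[\sum_l\tau^l\Big],\qquad \tau^{-j}=\Big[\sum_{l\ne j}\tau^l\Big].
$$
Given $\mathcal F$, the vector $\tau^{-j}$ is independent of the $j$th covariate.

The rows in $R_2$ are independent of the $G_j^*$. Thus whp all the sums $\sum_j\langle\xi_{ij},G_j^*\rangle$, and all their terms, are at most $C\sqrt{p^\kappa n}\log p$ in absolute value. In that case none of the truncations is active. By Lemma 1(a), whp and uniformly in $j$,
$$
\Gamma_j:=\|r_{R_2}\|^{-2}\sum_{i\in R_2}r_i^2\xi_{ij}\xi_{ij}^\top=I+o(1),
$$
and so $\|\tau^j\|^2\le C\delta^{-1}\log p$. Let $\mathcal G$ be the event that these bounds hold and $\max_{i,j}\|\xi_{ij}\|\le\log p$. It is determined before $w_{R_2}$ is drawn.

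*Part (a).* On $\mathcal G$, the mean of $\Xi_j^\top(Wr)_{R_2}$ over the draws is
$$
\sum_{i\in R_2}(1+\tau_i^{-j})r_i\xi_{ij}+\sum_{i\in R_2}\tau_i^jr_i\xi_{ij}.
$$
By independence, the first sum has norm at most $C\sqrt{\delta n\log p}$ for all $j$, whp. The same bound holds for $\sum_{R_2}r_i\xi_{ij}$. The second sum is $-\Gamma_jG_j^*$ plus a centering term $o(1)\sum_{R_2}r_i\xi_{ij}$. It therefore equals $-G_j^*+o(\sqrt{n\log p})$.

Each coordinate of $\Xi_j^\top(Wr)_{R_2}$ is a sum of $n_2$ conditionally independent terms bounded by $\log^2p$, with total variance at most $3\delta n$. Bernstein's inequality bounds all the deviations from the means by $C\sqrt{\delta n\log p}$, whp. Since $\|G_j-G_j^*\|\le x\sqrt{n\log p}$, part (a) follows.

*Part (b).* Let $\mathbb Q_j$ use $\tau^{-j}$ on $R_2$. Under this law, $w$ is independent of the $j$th covariate given $\mathcal F$, so $\mathbb Q_j(F_j)\le p^{-\omega}$. On $\mathcal G$, the second moment of $d\mathbb Q/d\mathbb Q_j$ over the draws is
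$$
\Big\{1+\frac1{n_2}\sum_{i\in R_2}\frac{(\tau^j_i)^2}{1+\tau_i^{-j}}\Big\}^{n_2}\le e^{2\|\tau^j\|^2}\le p^{C/\delta}.
$$
By the Cauchy–Schwarz inequality, $\mathbb Q(F_j\cap\mathcal G)\le p^{(C/\delta-\omega)/2}$. Sum over $j$.

*Part (c).* Choose a deterministic $\eta_n\to0$ with $\|d\|\le\eta_n\sqrt n$ whp. Apply (b) to $F_j=\{\|\Xi_j^\top d\|>\eta_n^{-1/2}\|d\|\sqrt{\log p}\}$. ∎

The last lemma bounds the probability of a violation from below. Let $k_1=\lceil\log^3p\rceil$. Write $v=v^\sharp+v^\flat$, where $v^\sharp$ keeps the $k_1$ coordinates of largest absolute value.

**Lemma 6.** *Assume (B1) and (B2). Fix $\varrho>0$ and a sequence $k=o(m)$. There is an event $\mathcal E_1$, determined by $Z_S$ and holding whp, on which the following is true. Uniformly over all $v$ with*
$$
\|Z_S^\top v\|^2\ge m-k,\qquad \|Z_S^\top v^\flat\|^2\le\varrho n\|v^\flat\|^2,
$$
*an independent block $Z_j$ satisfies $q(v)\ge p^{-\varrho\theta/2-o(1)}$.*

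*Proof.* For a unit vector $v$, the variable $\|Z_j^\top v\|^2$ has mean $h$, a bounded fourth moment, and variance
$$
\operatorname{Var}(\|z_{11}\|^2)\sum_iv_i^4+2h\sum_{i\ne i'}v_i^2v_{i'}^2\ge c.
$$
By Lemma 1(c), there is $0<b<1$ such that $P\{\|Z_j^\top v\|\ge(1+2b)\sqrt h\|v\|\}\ge b$ for all $v$.

By Bernstein's inequality, whp all entries of $Z_SZ_S^\top/m-hI$ are $O(\sqrt{\log n/m})$. Call this event $\mathcal E_1$. On it, with $y=\sqrt h\|v^\sharp\|$, we have $\|Z_S^\top v^\sharp\|\le(1+b)y\sqrt m$ for large $p$.

If $(1+2b)y\ge1+b/4$, then $q(v)\ge b$ and we are done. Otherwise $t=1-(1+b)y\ge b/6$ and $\|v^\flat\|_\infty\le k_1^{-1/2}$. The triangle inequality gives $\|Z_S^\top v^\flat\|\ge(t-o(1))\sqrt m$. Hence
$$
t+1/n\le x\|v^\flat\|\quad\text{for some }x\text{ with }x^2=(1+o(1))\varrho\theta\log p.
$$
In particular, $x\|v^\flat\|_\infty/\|v^\flat\|=O(k_1^{-1/2}\log p)\to0$.

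With probability at least $b$, $\|Z_j^\top v^\sharp\|\ge1-t$. Condition on the rows that determine this vector, and let $e$ be its direction. By Lemma 1(b), $\langle e,Z_j^\top v^\flat\rangle>t+1/n$ with conditional probability at least $p^{-\varrho\theta/2-o(1)}$. When both events occur, $\|Z_j^\top v\|>1+1/n$. ∎

### A.2 Proof of Theorem 1

**Step 1: proof of (6).** Note that $k=o(m)$. Fix $M$ with $|M\triangle S|\le k$, and put $A=(Z_{S\cup M},\varepsilon)$. This matrix has $o(n)$ columns and independent isotropic sub-Gaussian rows. Every $v_M(\lambda)$ has the form $WAy$, whatever the value of $\beta$.

Fix a small $\epsilon>0$ and then a large constant $D$. Let $H=\{i:w_i>D\}$, so that $|H|\le n/D$. Let $\bar W$ be $W$ with the weights in $H$ set to zero.

The weights are independent Poisson variables of mean one, conditioned on their sum being $n$. That event has probability at least $1/(3\sqrt n)$. Hoeffding's inequality therefore gives $\operatorname{tr}\bar W^2\ge(2-\epsilon)n$ except with probability $Ce^{-cn}$.

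Now condition on $w$ and apply Lemma 1(a), with $t$ a small multiple of $n$. Except with total probability $Ce^{-cn}$,
$$
\begin{gathered}
\|A^\top\bar WA\|\le(1+\epsilon)n,\qquad A^\top\bar W^2A\succeq(2-2\epsilon)nI,\\
\|A_{[H]}\|\le\epsilon\sqrt n,\qquad\max_{|T|\le k_1}\|A_{[T]}\|\le\epsilon\sqrt n/D.
\end{gathered} \tag{12}
$$
The last bound uses a union over $e^{o(n)}$ sets.

Let $v=WAy$, and let $T$ index its $k_1$ largest coordinates. Then $v^\flat_{H^c}=\bar WAy-(\bar WAy)_T$, and the last term has norm at most $\epsilon\sqrt n\|y\|$. By (12),
$$
\|A^\top v^\flat_{H^c}\|\le(1+2\epsilon)n\|y\|,\qquad \|v^\flat_{H^c}\|\ge(\sqrt{2-2\epsilon}-\epsilon)\sqrt n\|y\|,
$$
while $\|A^\top v^\flat_H\|\le\epsilon\sqrt n\|v^\flat_H\|$. Consequently
$$
\|Z_S^\top v^\flat\|^2\le\|A^\top v^\flat\|^2\le(1/2+C\epsilon)n\|v^\flat\|^2,
$$
with an absolute constant $C$.

For admissible $\lambda$ we also have $\|Z_S^\top v_M(\lambda)\|^2\ge m-k$. If $\epsilon$ is small enough, Lemma 6 gives $q(v_M(\lambda))\ge2p^{-\theta/4-\eta}$ on $\mathcal E_1$.

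Apply Lemma 2 with $\mathcal F$ generated by $w$ and $A$. Summing over at most $(p+1)^k$ models gives
$$
E(\pi_k\mathbf 1_{\mathcal E_0\cap\mathcal E_1})\le(p+1)^k\big\{Ce^{-cn}+5n^5\exp(-p^{1-\theta/4-\eta})\big\}.
$$
Markov's inequality proves (6). Taking $k=0$ gives the lower bounds on $\log(1/\pi)$ in parts 2 and 3.

**Step 2: the other negative statements.** Whp $\|Z_S\|^2\le(1+\epsilon)n$. Lemma 6 then gives $q(v)\ge p^{-(1+\epsilon)\theta/2-o(1)}$ for every $v$ with $\|Z_S^\top v\|^2\ge m$. If $\theta<2$, Lemma 2 with $W=I$ proves the negative half of part 5.

The vectors with $\|Z_S^\top v\|^2\ge m$ and $\|v\|\le2$ have an $n^{-2}$-net, contained in the same set, of size at most $(5n^2)^n$. As in Lemma 2, the probability that any of them satisfies $\max_j\|Z_j^\top v\|\le1$ is at most
$$
(5n^2)^n\exp\{-p^{1-(1+\epsilon)\theta/2-o(1)}\}+o(1).
$$
If $\theta<2(1-\alpha)$, this tends to zero for small $\epsilon$, since $n=p^{\alpha+o(1)}$. Thus whp (5) fails for $M=S$ and all weights simultaneously. This proves part 4.

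**Step 3: the restricted solution.** Suppose that $s\in\{1,2\}$ and $0<\kappa<\alpha$ satisfy $2s(1-\kappa)<\theta$. Choose $x>\sqrt{2s(1-\kappa)}$ and $\delta$ so that $x+C_1\sqrt\delta<\sqrt\theta$.

Use no tilt on $R_1$. Then $w_{R_1}$ is independent of $r$ and $\sum_{R_1}w_i^2=(s+o_p(1))n_1$, so Chebyshev's inequality gives (11). Use the tilt of Lemma 5 on $R_2$. Lemma 4(b) applies with $\Lambda=p^\kappa\log^6p=o(m)$.

Under $\mathbb P_s$ the weights are independent of the data. By Lemma 1(a),
$$
\|Z_S^\top WZ_S-nI\|\le C(\|w\|\sqrt m+\|w\|_\infty m)
$$
except with probability $2e^{-m}$. By Lemma 4(b), this bound also holds whp under $\mathbb Q$. Its right side is $o_p(n)$, because $\|w\|^2\le n\|w\|_\infty$ and $\|w\|_\infty=o_p(n/m)$.

A variance calculation shows that $\|Z_S^\top r-nu/\sqrt m\|$ and $\|Z_S^\top\varepsilon\|$ are $O_p(\sqrt{mn})$. Inserting the factors $1+\tau_i$ changes these vectors by $O_p(n\vartheta)=o_p(\sqrt{mn})$. Lemma 4(a) then gives
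$$
\|Z_S^\top Wr-nu/\sqrt m\|+\|Z_S^\top W\varepsilon\|=O_p(\sqrt{mn}),\qquad\|W\varepsilon\|=O_p(\sqrt n).
$$

Take $L=(\log p)^{1/4}$ and $\lambda=L/\sqrt m$. By (9), $\|g\|=O_p(L\sqrt{m/n})=o_p(1)$. By (B3), every block of $\hat b$ is nonzero whp. Moreover,
$$
\|WZ_Sg\|^2/L^2\le\|w\|_\infty\|Z_S^\top WZ_S\|\,\|g\|^2/L^2=o_p(n).
$$
Hence the vector $d$ in (10) has norm $o_p(\sqrt n)$.

**Step 4: the positive statements.** By (10) and Lemma 5(a),(c),
$$
\max_{j\notin S}\|Z_j^\top v_S(\lambda)\|\le\frac{x+C_1\sqrt\delta+o_p(1)}{\sqrt\theta}.
$$
This is less than one whp, so $S$ is on the path whp under $\mathbb Q$.

If $4(1-\alpha)<\theta<4$, take $s=2$ and any $\kappa\in(1-\theta/4,\alpha)$. Lemma 4(b) gives $\log(1/\pi)\le p^{\kappa+o(1)}$. If $\theta>2(1-\alpha)$, take $s=1$ and $\kappa$ close to $\alpha$. It gives $\log(1/\pi)\le n_1+o(n)\le n$. These bounds complete parts 2 and 3, including $\theta=4(1-\alpha)$.

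Finally, consider the ordinary bootstrap, with $s=2$, and the original data, with $s=1$. The estimates of Step 3 hold with $\tau=0$, and $\|Wr\|^2=(s+o_p(1))n$. Now $Wr$ and $d$ are independent of the blocks outside $S$. Lemma 1(b) for $Wr$, the sub-Gaussian bound for $d$, and a union bound give
$$
\max_{j\notin S}\|Z_j^\top v_S(\lambda)\|\le\sqrt{2s/\theta}+o_p(1).
$$
For $s=2$ this shows $E\pi\to1$ when $\theta>4$, which is part 1. For $s=1$ it gives the positive half of part 5. ∎

### A.3 Proof of Theorem 2

Write $\tilde O(y)$ for a quantity bounded by $(h\log p)^{C_2}y$ for large $p$, where $C_2$ is an absolute constant. Finitely many such bounds occur. Since $m/n=n^{1/\gamma-1+o(1)}$, we can choose $\nu_0$ so that every $\tilde O\{(m/n)^{1/4}\}$ tends to zero. Also,
$$
\log\binom pm=(1+o(1))\,m\log(p/m).
$$

**Step 1: two regularity events.** Here each $\Xi_j$ is a single column. Put $a=m^{-1/2}\sum_{j\in S}\Xi_j$. Then $u=\beta$ and
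$$
Z_Su=\sqrt{m\mu}\,r=m\rho U+\sqrt m\,\varsigma a. \tag{13}
$$

Let $A=(\tilde Z,\varepsilon)$, whose rows $A_i$ are isotropic. If $y\perp u$, then given $U_i$ the entry $(Z_Sy)_i$ is a centered sum of independent terms bounded by $C\sqrt h\|y_j\|$. Together with (13), this shows that the rows of $(A,a)$ are $C\sqrt h$-sub-Gaussian.

The covariance of $a_i$ with the $i$th row of $Z_S$ is $\varsigma u/\sqrt m$. Hence
$$
n\|E(a_iA_i)\|=n\varsigma/\sqrt\mu=o(\sqrt{mn}),
$$
because $\gamma<2$.

Put $c_i=(r_i,\varepsilon_i)^\top$. Since $r_i-U_i$ tends to zero in every fixed moment, the following event $\mathcal E_2$ holds whp:
$$
\max_i(|a_i|+\|c_i\|)\le\log p,\qquad \frac1n\sum_ia_i^2c_ic_i^\top=I_2+o(1),\qquad\Big\|\sum_ia_ic_i\Big\|\le\sqrt{mn}. \tag{14}
$$

Let $H=\{i:w_i>\log^5p\}$, and let $\bar W$ be $W$ with these weights set to zero. Let $\mathcal R$ be the event that
$$
\sum_{i\in H}w_i\le m\log^2p,\qquad\|A\|\le2\sqrt n,\qquad\|A_{[H]}\|=\tilde O(\sqrt m), \tag{15}
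$$
$$
\|A^\top\bar WA-nI\|+\|A^\top\bar W^2A-2nI\|+\|A^\top\bar Wa\|=\tilde O(\sqrt{mn}). \tag{16}
$$
Under the joint law of the data and the bootstrap,
$$
P(\mathcal R^c)\le Cn\exp(-m\log^2p).
$$
To see this, pass to Poisson weights as in Section A.2. For them, $E\exp(\sum_Hw_i)\le2$, which gives the first bound in (15). It follows that $|H|\le m/\log^3p$ and $\operatorname{tr}\bar W=n-\tilde O(m)$. Hoeffding's inequality gives $\operatorname{tr}\bar W^2=2n+\tilde O(\sqrt{mn})$ at the required probability level. The remaining bounds follow from Lemma 1(a) for the rows of $(A,a)$, conditionally on $w$, with $t=m\log^2p$.

**Step 2: the restricted path.** Assume $\mathcal E_2\cap\mathcal R$. Fix any $\lambda>0$ and use the notation of Lemma 3. Put
$$
y=Lr+\varepsilon,\qquad N=\sqrt{L^2+1},\qquad Q=\|W^{1/2}\tilde Zg\|.
$$
By (14)–(16),
$$
Q^2\ge n\|g\|^2/2,\qquad\|\tilde Z^\top\bar Wy-nLu/\sqrt m\|=\tilde O(N\sqrt{mn}),\qquad\sum_{i\in H}w_iy_i^2=\tilde O(N^2m).
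$$
Insert these in (9), using the Cauchy–Schwarz inequality for the rows in $H$. This gives $Q=\tilde O(N\sqrt m)$.

Write $v=v_S(\lambda)$ and $\bar v=v_{H^c}$. By (8), $n\lambda\bar v=\bar Wy+\bar W\tilde Zg$. The first term has norm $(1+o(1))N\sqrt{2n}$ and entries $\tilde O(N)$. The second has norm $\tilde O(N\sqrt m)$. Using also $\|w\|_\infty\le m\log^2p$ on $H$, we obtain, uniformly in $\lambda$,
$$
\begin{gathered}
\|g\|=\tilde O(N\sqrt{m/n}),\qquad n\lambda\|v_H\|=\tilde O(Nm),\\
n\lambda\|\bar v\|=(1+o(1))N\sqrt{2n},\qquad n\lambda\|\bar v\|_\infty=\tilde O(N\sqrt m).
\end{gathered} \tag{17}
$$

Now let $\lambda$ be admissible. Put $\hat u=Z_S^\top v$, so that $\|\hat u\|^2=m$. By (13),
$$
\bar u:=\langle u,\hat u\rangle/m=\rho U^\top v+\varsigma a^\top v/\sqrt m. \tag{18}
$$
Let $\Pi$ project onto the orthogonal complement of $u$. We claim that
$$
1-|\bar u|\le1-\bar u^2=\|\Pi\hat u\|^2/m=o(\|v\|). \tag{19}
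$$
Only the last equality needs proof. Since $\|\Pi\Sigma^{1/2}\|\le1$, we have $\|\Pi\hat u\|\le\|\tilde Z^\top v\|$.

*Case 1: $\lambda\ge1$.* Here $N\le C\lambda$, so (17) gives $\|v_H\|=\tilde O(m/n)$ and $\|\bar v\|\le C/\sqrt n$. By (15),
$$
\frac{\|\Pi\hat u\|^2}m\le\tilde O(1)\|v_H\|^2+\frac{8n}m\|\bar v\|^2\le\tilde O(m/n)\|v_H\|+\frac{C\sqrt n}m\|\bar v\|=o(\|v\|).
$$

*Case 2: $\lambda<1$.* Here $N\le C$ and $\|\hat b-b^*\|=o(1)$, while $b^*=(1-o(1))u$. Thus all blocks of $\hat b$ are nonzero, $\hat u_j=\hat b_j/\|\hat b_j\|$, and $\|\hat u-u\|\le3\|\hat b-b^*\|\le1$. Therefore
$$
\|\Pi\hat u\|^2/m\le\|\Pi\hat u\|/m\le2\sqrt n\,\|v\|/m=o(\|v\|).
$$
This proves (19).

**Step 3: the lower bound on $1/\pi$.** Fix a small $\eta>0$, and put
$$
x=\sqrt{2(1-\eta)\log(p/m)},\qquad t=x\sqrt{2mn}.
$$
Condition on data satisfying (14). Each one-dimensional projection of $\sum_iw_ia_ic_i$ is a sum of $n$ independent terms bounded by $\log^2p$. The sum has mean $o(t)$ and variance at most $(1+o(1))n$. Since $t\log^2p=o(n)$, Bernstein's inequality in $n$ equally spaced directions gives
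$$
P\Big(\Big\|\sum_iw_ia_ic_i\Big\|>t\ \Big|\ \text{data}\Big)\le\exp\{-(2-2\eta-o(1))\,m\log(p/m)\}. \tag{20}
$$

Assume that $\mathcal E_2\cap\mathcal R$ holds and that the event in (20) does not. Then
$$
|a^\top\bar Wy|\le N\{t+\tilde O(m)\},\qquad|a^\top\bar W\tilde Zg|=\tilde O(Nm),\qquad\|a_H\|=o(\sqrt m).
$$
By (17), it follows that
$$
|a^\top v|/\sqrt m\le(1+o(1))x\|\bar v\|+o(\|v_H\|).
$$
For admissible $\lambda$ we also have $\|v\|\ge\sqrt m/\|Z_S\|\ge c/\sqrt n$, so that $1/n=o(\|v\|)$. Combining these bounds with (18) and (19) gives
$$
1+1/n-\rho|U^\top v|\le(1+o(1))\varsigma x\|\bar v\|+o(\|v_H\|). \tag{21}
$$

Let $\mathcal F$ be generated by $w,U,Z_S,\varepsilon$, and let $\chi\in\{-1,1\}$ satisfy $\chi U^\top v=|U^\top v|$. For $j\notin S$, the first coordinate alone gives
$$
\|Z_j^\top v\|\ge\rho|U^\top v|+\varsigma\chi\,\Xi_j^\top v.
$$
Given $\mathcal F$, Lemma 1(c) shows that $\chi\Xi_j^\top v_H\ge b\|v_H\|$ with probability at least a constant $b>0$. Independently, (17) and Lemma 1(b) show that $\chi\Xi_j^\top\bar v>(1+\eta/4)x\|\bar v\|$ with probability
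$$
\exp\{-(1+o(1))(1+\eta/4)^2x^2/2\}.
$$
By (21), these two events together imply $\|Z_j^\top v\|>1+1/n$. Since $(1+\eta/4)^2(1-\eta)\le1-\eta/2$, we obtain
$$
q(v_S(\lambda))\ge(p/m)^{-1+\eta/3}
$$
for every admissible $\lambda$ and large $p$.

Lemma 2 and (20) now give
$$
E(\pi\mathbf 1_{\mathcal E_0\cap\mathcal E_2})\le e^{-(2-2\eta-o(1))m\log(p/m)}+Cne^{-m\log^2p}+5n^5e^{-m(p/m)^{\eta/3}/2}.
$$
The first term dominates. By Markov's inequality, $\log(1/\pi)\ge(2-3\eta)m\log(p/m)$ whp.

For the original data, $W=I$ and $H$ is empty. Steps 1 and 2 hold with $2n$ replaced by $n$ in (16) and (17). By (14), the bound on $|a^\top\bar Wy|$ improves to $N\sqrt{mn}$. Thus (21) holds again, and Lemma 2 shows that the original path misses $S$ whp.

**Step 4: the upper bound on $1/\pi$.** Fix a small $\eta>0$, and now put
$$
t=2(1+\eta)\sqrt{mn\log(p/m)}.
$$
Take $s=2$. Choose $\kappa<\alpha$, $x>2\sqrt{1-\kappa}$ and $\delta\le\eta$ so that
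$$
x+C_1\sqrt\delta<(2+\eta)\sqrt{1-\alpha}.
$$
On $R_1$, let $\tau_i$ be $(t/n_1)a_ir_i$ minus its average over $R_1$. Set $\tau_{R_1}=0$ if $\mathcal E_2$ fails. Then $\|\tau_{R_1}\|_\infty\to0$, and the law of large numbers gives
$$
\|\tau_{R_1}\|^2=(1+o_p(1))\,t^2/n_1,\qquad\sum_{i\in R_1}\tau_ia_ir_i=(1+o_p(1))\,t.
$$

For any tilt on $R_2$ of squared norm $o(m)$, Lemma 4(b) applies with
$$
\Lambda=(1+\eta)t^2/(2n_1)=O(m\log p).
$$
Since $\mathbb P_2(\mathcal R^c)\le(n+1)P(\mathcal R^c)$, the event $\mathcal R$ holds whp under any such tilt. Taking first $\tau_{R_2}=0$, we see from (16) that (11) holds. We may therefore use the tilt of Lemma 5, whose squared norm is at most $p^\kappa\log^6p=o(m)$. Under the resulting law $\mathbb Q$, whp $\mathcal R$ holds and $H$ is empty.

Take $\lambda=(n/m)^{1/4}$, so that $L$ and $N$ have the same order as $\lambda$. By (17), $\|g\|=o(1)$. Thus every block of $\hat b$ is nonzero and $0\le\bar u\le1$. By (16), the vector $d$ in (10) satisfies
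$$
\|d\|=O(\sqrt n/L)=o(\sqrt n),\qquad|a^\top d|=\tilde O(\sqrt{mn}/L)=o(t).
$$
By Lemma 4(a) and (14),
$$
a^\top Wr=\sum_i(1+\tau_i)a_ir_i+O_p(\sqrt n)=(1+o_p(1))\,t.
$$
Here the tilt on $R_2$ contributes $o_p(\sqrt{mn})$, by the Cauchy–Schwarz inequality.

Put $k_0=\sqrt{m/\mu}/n$, which has order $1/n$. By (10) and Lemma 5(a),(c), whp
$$
\frac{a^\top v}{\sqrt m}=(2+2\eta+o(1))\,k_0\sqrt{n\log(p/m)},\qquad\max_{j\notin S}|\Xi_j^\top v|\le(2+\eta)\,k_0\sqrt{n\log(p/m)}.
$$
By (18), the first coordinate of $Z_j^\top v$ equals
$$
\bar u-\varsigma\big(a^\top v/\sqrt m-\Xi_j^\top v\big).
$$
Its absolute value is therefore at most $1-n^{-1/2}$ for all $j\notin S$, whp.

Given $U$, the other columns of $Z_j$ have independent centered entries bounded by $C\sqrt h$. For fixed weights, Hoeffding's inequality shows that all the corresponding coordinates of $Z_j^\top v$ are at most $\sqrt h\,\|v\|\log p$ in absolute value, except with probability $2he^{-c\log^2p}$. By Lemma 5(b), this holds for all $j\notin S$ whp under $\mathbb Q$. Since $\|v\|=O(n^{-1/2})$,
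$$
\max_{j\notin S}\|Z_j^\top v\|^2\le1-n^{-1/2}+\tilde O(1/n)<1.
$$

Hence $S$ is on the path whp under $\mathbb Q$. Lemma 4(b) gives, whp,
$$
\log(1/\pi)\le\Lambda+\log(2n+2)\le\Big\{\frac{2(1+\eta)^3}{1-\eta}+o(1)\Big\}\,m\log(p/m).
$$
Since $\eta$ is arbitrary, this and Step 3 prove (7). ∎

**The conditions of GLLL.** Under (B4), the nonzero components are linear with unit norm, which gives (A1) and (A3). About $n^\nu$ equally spaced knots, $0<\nu<\nu_0$, give (A2) and $hm\log p=o(n)$. The joint density is continuous with uniform marginals, which gives (A4). Condition (A5) restricts attention to models with $|M|\le Cm$.

For these models, apply Lemma 1(a) to the whitened rows of $Z_{M\cup S}$ and take a union bound. Whp,
$$
Z_{M\cup S}^\top Z_{M\cup S}\succeq(n/2)I
$$
for all of them. The squared distance of $Z_S\beta$ from the column space of $Z_M$ is then at least $n/2$ whenever $M\not\supseteq S$. This gives (A6), with its quantity $\Delta(M)$ read as a squared distance, as it is in the proof of GLLL.

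## References

Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. arXiv:0804.1302.

Bach, F. (2009). Model-consistent sparse estimation through the bootstrap. arXiv:0901.3202.

Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 1–53.

Gao, Q., Lai, R. C. S., Lee, T. C. M. and Li, Y. (2017). Uncertainty quantification for high dimensional sparse nonparametric additive models. arXiv:1709.08089, revised 2019.

Kim, J. H. and Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.*, 56, 223–252.

Lewis, R. M. and Battey, H. S. (2023). Cox reduction and confidence sets of models: a theoretical elucidation. arXiv:2302.12627.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 195, 491–523.

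Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 39, 2164–2204.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Statist. Soc. B*, 72, 417–473.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109, 517–522.

Nardi, Y. and Rinaldo, A. (2008). On the asymptotic properties of the group lasso estimator for linear models. *Electron. J. Statist.*, 2, 605–633.

Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 39, 1–47.

Obuchi, T. and Kabashima, Y. (2019). Semi-analytic resampling in Lasso. *J. Mach. Learn. Res.*, 20.

Sepehri, A. and Harris, N. (2015). The accessible lasso models. arXiv:1501.02559.

Su, W. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika*, 105, 517–527.

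Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.*, 45, 2133–2150.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2183–2202.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Statist. Soc. B*, 68, 49–67.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.*, 7, 2541–2563.
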